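# Data-driven Safety Controllers for Uncertain Linear Systems: A Semidefinite Program with Bounded Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of invariant ellipsoids and linear safety controllers from one trajectory of an unknown linear system whose disturbance is bounded in Euclidean norm at every step. Zhong, Zamani and Caccamo gave a sufficient semidefinite condition for this problem. We give a semidefinite program of polynomial size that accepts all of their designs and also admits a converse. For full-rank data, it accepts every design whose model-based invariance inequality holds strictly, with a common scalar multiplier, on the $(n+1)$-fold dilation of the set of data-consistent systems about a suitable center. Here $n$ is the state dimension. For $n\ge2$, this factor cannot be lowered below $n$ for our program, and no finite factor is valid for the earlier one. A sequence of larger programs is necessary and sufficient for the same strict inequality without dilation.

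## 1. Introduction

A safety controller must keep the state in a prescribed region despite disturbances. When the model is replaced by noisy measurements, a worst-case guarantee has to cover the set $\mathcal F$ of all systems that could have produced them. This set can be very small: for suitable stochastic disturbances and excitation, it shrinks to the true system as the experiment gets longer [2]. A design method benefits only if its conservatism shrinks with $\mathcal F$.

Direct data-driven methods pass from the measurements to a controller without selecting a model. Exact conditions are known for the invariance of a given polyhedron under polyhedral disturbances [3], and for quadratic stabilization under an energy bound [4]. Invariant ellipsoids are designed in [5] when the disturbance is measured during the experiment.

For unmeasured disturbances with an instantaneous Euclidean bound, the usual tool is an S-procedure with one scalar multiplier per sample [4, 6]. Zhong, Zamani and Caccamo [1, Theorem 3.9] used it to compute $\gamma$-robust safety invariant ($\gamma$-RSI) sets, and left necessity open [1, Remark 3.10]. The recent tube design of [7] uses the same relaxation. Huang, Camlibel and van Waarde [8] obtain exact conditions for a Frobenius-norm enclosure of $\mathcal F$, and note that no tractable necessary and sufficient condition is available for $\mathcal F$ itself. Sum-of-squares hierarchies have also been used with quadratically bounded noise [9], with polynomials of increasing degree in the unknown matrices.

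In this paper, we attach a matrix multiplier to each sample and measure conservatism against $\mathcal F$ itself. For data of full rank, we prove the following.

1. The resulting program has polynomial size and guarantees safety. It accepts every design of [1], and every design whose invariance inequality holds strictly on the enclosure of [8] (Theorem 3.6).
2. It accepts every design whose invariance inequality holds strictly, with a common scalar multiplier, on an $(n+1)$-fold dilation of $\mathcal F$ (Theorem 3.7). This is our main result. The factor does not depend on the number of samples, the number of inputs, or the shape of $\mathcal F$. For this program it cannot be lowered below $n$ (Theorem 3.8). Corollary 3.9 removes the common multiplier, at the price of a larger factor and a disturbance margin.
3. For $n\ge2$, the program of [1] has no finite factor. It can be infeasible even when the data determine a controllable system uniquely and the model-based problem is solvable (Theorem 3.4 and Section 4).
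4. Higher-order programs, still quadratic in the unknown matrices, are necessary and sufficient for the strict inequality on $\mathcal F$ (Theorem 3.11).

Our certificates are matrix sum-of-squares relaxations in the sense of Scherer and Hol [10]; the contribution is their quantitative analysis. The closest results of this kind are scaling bounds for containment of spectrahedra [11, 12, 13]. In particular, [13, Section 8.1] gives a factor linear in the matrix size for centrally symmetric sets, whereas $\mathcal F$ is generally not symmetric. We combine an averaging identity of the type used in [14, 15] with the determinant argument of optimal experiment design [16].

Section 2 states the problem and Section 3 presents the results. Section 4 works out an example, and Section 5 concludes. All proofs of the results in Section 3 are in the Appendix.

## 2. Preliminaries and Problem Formulation

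### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. Diameters of sets of matrices refer to the spectral norm. The symbol $[x;y]$ denotes vertical stacking, $e_i$ is a standard basis vector, and $\otimes$ is the Kronecker product. We abbreviate linear matrix inequality to LMI and semidefinite program to SDP.

### 2.2. System

Consider
$$x(k+1)=Ax(k)+Bu(k)+d(k),\qquad d(k)\in\Delta(\gamma):=\{d\in\mathbb R^n\mid \|d\|^2\le\gamma\},\tag{2.1}$$
where $\gamma>0$ is known and $\Theta_*:=[A\ B]\in\mathbb R^{n\times(n+m)}$ is unknown. The safety and input sets are
$$S=\{x\mid a_ix\le1\ \ \forall i\},\qquad U=\{u\mid b_ju\le1\ \ \forall j\},$$
each given by a nonempty finite family of nonzero row vectors.

A trajectory provides $x_p=x(p-1)$, $z_p=[x(p-1);u(p-1)]$ and $y_p=x(p)$ for $p=1,\dots,N$. We assume throughout that
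$$\operatorname{rank}[z_1\ \cdots\ z_N]=n+m.\tag{2.2}$$
The systems $\Theta=[\tilde A\ \tilde B]$ consistent with the data form the set
$$\mathcal F:=\{\Theta\mid\varphi_p(\Theta)\ge0\ \ \forall p\},\qquad \varphi_p(\Theta):=\gamma-\|y_p-\Theta z_p\|^2 .$$
It is convex, contains $\Theta_*$, and is compact by (2.2). For $\rho\ge1$, the union of its $\rho$-fold dilations about its own points is
$$\mathcal F^{(\rho)}:=\{\Theta'+\rho(\Theta-\Theta')\mid\Theta,\Theta'\in\mathcal F\}\supseteq\mathcal F .$$
Unlike an increase of $\gamma$, this enlargement vanishes as $\mathcal F$ shrinks to a point.

### 2.3. Problem Formulation

**Problem 2.1.** From the data, compute an ellipsoid in $S$ and a feedback $u=Kx$ that respects $U$ and makes the ellipsoid robustly invariant for every system in $\mathcal F$. Give conditions on $\mathcal F$ under which the computation must succeed.

## 3. Main Results

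### 3.1. $\gamma$-Robust Safety Invariant Sets

We start from the notion introduced in [1].

**Definition 3.1.** A pair $(Q,Y)$, with $Q\succ0$ and $Y\in\mathbb R^{m\times n}$, is *admissible* if
$$a_iQa_i^\top\le1\quad\forall i,\qquad\begin{bmatrix}1&b_jY\\Y^\top b_j^\top&Q\end{bmatrix}\succeq0\quad\forall j.\tag{3.1}$$
Put $P=Q^{-1}$, $K=YP$ and $\mathcal S_Q=\{x\mid\|x\|_P\le1\}$. An admissible pair is *$\gamma'$-RSI for* $\Theta=[\tilde A\ \tilde B]$ if $(\tilde A+\tilde BK)x+d\in\mathcal S_Q$ for all $x\in\mathcal S_Q$ and $d\in\Delta(\gamma')$.

Conditions (3.1) say exactly that $\mathcal S_Q\subseteq S$ and $K\mathcal S_Q\subseteq U$. Invariance has the following classical description; see, e.g., [17].

**Lemma 3.2.** Let $Q\succ0$, $M\in\mathbb R^{n\times n}$ and $t>0$. Then $M\mathcal S_Q+\Delta(t^2)\subseteq\mathcal S_Q$ if and only if, for some $\alpha\in[0,1)$,
$$\|Mx+te\|_P^2\le\alpha\|x\|_P^2+(1-\alpha)\|e\|^2\qquad\forall x,e\in\mathbb R^n.\tag{3.2}$$
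For $\alpha\in(0,1)$, (3.2) is equivalent to
$$\frac1\alpha MQM^\top+\frac{t^2}{1-\alpha}I\preceq Q.\tag{3.3}$$

For $\alpha\in(0,1)$, define
$$L_\alpha(\Theta):=\begin{bmatrix}Q-\frac{\gamma}{1-\alpha}I&\Theta V\\V^\top\Theta^\top&\alpha Q\end{bmatrix},\qquad V:=[Q;Y].\tag{3.4}$$
By a Schur complement, the *invariance inequality* $L_\alpha(\Theta)\succeq0$ is (3.3) with $M=\tilde A+\tilde BK$ and $t^2=\gamma$. The strict versions are also equivalent.

**Remark 3.3.** The model-based program $OP_m$ of [1] requires
$$MQM^\top\preceq\kappa Q,\qquad Q\succeq\frac{\gamma}{(1-\sqrt\kappa)^2}I.\tag{3.5}$$
Since $\gamma>0$, we take $\kappa\in(0,1)$. These conditions imply the invariance inequality with $\alpha=\sqrt\kappa$. Contrary to [1, Theorem 3.4], they are not necessary for a given ellipsoid to be invariant. For example, $M=\operatorname{diag}(1/2,0)$ and $Q=\gamma\operatorname{diag}(16,2)$ satisfy (3.3) with $\alpha=1/2$ and $t^2=\gamma$, while (3.5) would force $\kappa\ge1/4$ and $Q\succeq4\gamma I$. We therefore use (3.4) as the benchmark.

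### 3.2. Direct Data-driven Computation with Matrix Multipliers

The data-driven program $OP_d$ of [1] maximizes $\det Q$ over admissible pairs and scalars $\epsilon_p>0$. It imposes the second inequality in (3.5) and one further LMI, which states that the quadratic form
$$\begin{aligned}f(w,\xi_x,\xi_u,\xi):={}&\kappa w^\top Qw-\xi_x^\top Q\xi_x+\xi^\top Q\xi+2\xi_u^\top Y(\xi-\xi_x)\\&-\sum_p\epsilon_p\Big(\gamma\|w\|^2-\big(w^\top y_p-[\xi_x;\xi_u]^\top z_p\big)^2\Big)\end{aligned}\tag{3.6}$$
is nonnegative. This condition has an obstruction that does not depend on the number of samples.

**Theorem 3.4.** If $OP_d$ is feasible, then $\kappa\max_p\|x_p\|^2\ge(n-1)\gamma$.

To avoid it, we let the multipliers depend on the direction $\zeta=[w;v]\in\mathbb R^{2n}$ in which $L_\alpha$ is tested.

**Definition 3.5.** For an integer $r\ge1$, let $\mathcal C_r$ be the convex cone of polynomials
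$$\sigma_0(\zeta,\Theta)+\sum_{p=1}^N\sigma_p(\zeta)\varphi_p(\Theta).$$
Here $\sigma_0$ is a sum of squares of polynomials that are affine in $\Theta$ and homogeneous of degree $r$ in $\zeta$. Each $\sigma_p$, $p\ge1$, is a sum of squares of forms of degree $r$ in $\zeta$. For $\alpha\in(0,1)$, define
$$OP_r(\alpha):\quad\min\ -\log\det Q\quad\text{s.t. }(Q,Y)\text{ admissible},\quad\|\zeta\|^{2r-2}\,\zeta^\top L_\alpha(\Theta)\zeta\in\mathcal C_r .$$

Our main program is $OP_1(\alpha)$, which we now write as an LMI. Let $D=1+n(n+m)$ and $\theta=[1;\operatorname{vec}\Theta]\in\mathbb R^D$. Expand $L_\alpha(\Theta)=\sum_{l=1}^D\theta_lL^{(l)}$, where each $L^{(l)}$ is affine in $(Q,Y)$. We have $\varphi_p=\theta^\top\Phi_p\theta$, with
$$\Phi_p=\gamma e_1e_1^\top-R_p^\top R_p,\qquad R_p=[\,y_p\quad-z_p^\top\otimes I_n\,].$$
Represent $\sigma_0$ by a Gram matrix in $\theta\otimes\zeta$. The last constraint of $OP_1(\alpha)$ then becomes
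$$\frac12\sum_{l=1}^D(e_1e_l^\top+e_le_1^\top)\otimes L^{(l)}-\sum_{p=1}^N\Phi_p\otimes\Lambda_p+\Omega\succeq0,\qquad\Lambda_p\succeq0 .\tag{3.7}$$
The multipliers $\Lambda_p$ have order $2n$. The matrix $\Omega$ ranges over the linear space of symmetric matrices for which $(\theta\otimes\zeta)^\top\Omega(\theta\otimes\zeta)$ vanishes identically. Thus, as in [1], the order of the main LMI is independent of $N$, and the number of variables is linear in $N$.

**Theorem 3.6.**

(a) If $(Q,Y)$ is feasible for some $OP_r(\alpha)$, then it is $\gamma$-RSI for every $\Theta\in\mathcal F$, in particular for $\Theta_*$.

(b) Every pair feasible for $OP_d$ with $\kappa\in(0,1)$ is feasible for $OP_1(\sqrt\kappa)$.

(c) Let $\epsilon_1,\dots,\epsilon_N>0$. If $(Q,Y)$ is admissible and $L_\alpha\succ0$ on $\{\Theta\mid\sum_p\epsilon_p\varphi_p(\Theta)\ge0\}$, then $(Q,Y)$ is feasible for $OP_1(\alpha)$.

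With equal weights, the set in (c) is the Frobenius-norm enclosure of [8].

### 3.3. Converse Results

The next theorem is the main result.

**Theorem 3.7.** Let $\alpha\in(0,1)$, and let $(Q,Y)$ be admissible with $L_\alpha\succ0$ on $\mathcal F$. Let $\Theta_c$ maximize $\det L_\alpha$ over $\mathcal F$. If
$$L_\alpha\big(\Theta_c+\rho(\Theta-\Theta_c)\big)\succ0\qquad\forall\Theta\in\mathcal F\tag{3.8}$$
holds with $\rho=n+1$, then $(Q,Y)$ is feasible for $OP_1(\alpha)$. In particular, every admissible pair satisfies
$$L_\alpha\succ0\text{ on }\mathcal F^{(n+1)}\ \Longrightarrow\ (Q,Y)\text{ is feasible for }OP_1(\alpha)\ \Longrightarrow\ L_\alpha\succeq0\text{ on }\mathcal F .$$

The center $\Theta_c$ is used only in the analysis; the program does not compute it. The factor in (3.8) is optimal for $OP_1$ up to an additive 1.

**Theorem 3.8.** Let $n\ge2$ and $1\le\rho<n$. There exist a system with $m=1$, sets $S,U$, and a trajectory satisfying (2.2) with the following two properties. Some admissible pair and some $\alpha$ satisfy the hypotheses of Theorem 3.7 with this $\rho$ in place of $n+1$. The program $OP_1(\alpha')$ is infeasible for every $\alpha'\in(0,1)$.

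In Lemma 3.2, different systems may require different values of $\alpha$. The next result assumes only invariance in the sense of Definition 3.1. It also reduces the search over $\alpha$ to an explicit finite list.

**Corollary 3.9.** Let $\eta>0$, $\rho=(1+1/\eta)(n+1)$ and $\gamma'=(1+\eta)^3\gamma$. If $(Q,Y)$ is $\gamma'$-RSI for every $\Theta\in\mathcal F^{(\rho)}$, then it is feasible for $OP_1\big(1-(1+\eta)^{-l}\big)$ for some integer $l$ with
$$1\le l<\frac{-\log\big(\gamma\max_i\|a_i\|^2\big)}{\log(1+\eta)}.$$

Theorem 3.7 also allows a comparison with a designer who knows the true model.

**Corollary 3.10.** Let $(Q,Y)$ be $(1+\mu)^2\gamma$-RSI for $\Theta_*$, with $\mu>0$, and put $\nu=\|[I;K]Q^{1/2}\|$. If
$$\operatorname{diam}\mathcal F<\frac{\mu\sqrt\gamma}{(n+1)\nu},$$
then $(Q,Y)$ is feasible for $OP_1(\alpha)$ for some $\alpha\in(0,1)$.

Hence, along any experiment with $\operatorname{diam}\mathcal F\to0$, every model-based design with a positive disturbance margin eventually becomes feasible at order one. For a fixed data set, the dilation can instead be removed by raising the order.

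**Theorem 3.11.** For $\alpha\in(0,1)$ and an admissible pair $(Q,Y)$, the following are equivalent:

(i) $L_\alpha\succ0$ on $\mathcal F$;

(ii) $\|\zeta\|^{2r-2}\zeta^\top(L_\alpha(\Theta)-sI)\zeta\in\mathcal C_r$ for some integer $r\ge1$ and some $s>0$.

If $L_\alpha\succeq\lambda I$ on $\mathcal F$ with $\lambda>0$, one may take $s=\lambda/2$ and any integer $r\ge2\operatorname{tr}(Q)/\lambda$.

For fixed $r$, condition (ii) is semidefinite in $(Q,Y,s)$, with a number of variables linear in $N$. By Remark 3.3, it captures every common solution of $OP_m$ on $\mathcal F$ for which the second inequality in (3.5) is strict. Its multipliers have order $\binom{2n+r-1}{r}$, so this exact test is not of polynomial size in general.

**Remark 3.12.** The proof of Theorem 3.7 uses only that $L_\alpha$ is symmetric and affine in $\Theta$. For any such matrix of order $k$, it gives the factor $1+k/2$. In particular, the factor $n+1$ also holds for the standard LMI for quadratic stabilization.

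## 4. Case Study

We compare the programs on an example that can be solved by hand. Let $n=m\ge2$, $A=0$, $B=I$, and
$$S=\{x\mid |e_i^\top x|\le3\sqrt\gamma\ \ \forall i\},\qquad U=\{u\mid |e_j^\top u|\le\bar u\ \ \forall j\},\qquad\bar u=\tfrac13\sqrt{\gamma/n}.$$
The pair $(9\gamma I,0)$ satisfies (3.5) strictly with $\kappa=1/4$. By Hadamard's inequality, it maximizes $\det Q$ among all admissible pairs.

First, consider any trajectory from $x(0)=0$ with inputs in $U$. Its states satisfy $\|x(k)\|\le\frac43\sqrt\gamma$. Any feasible point of $OP_d$ has $\gamma/(1-\sqrt\kappa)^2\le Q_{11}\le9\gamma$, so $\kappa\le4/9$. Then
$$\kappa\max_p\|x_p\|^2\le\tfrac{64}{81}\gamma<(n-1)\gamma,$$
which contradicts Theorem 3.4. Thus $OP_d$ is infeasible for every such trajectory, whatever its length. For $n\ge3$, this remains true for every safety set, because $16/9<2$.

Next, Corollary 3.10 applies with $\mu=2$ and $\nu=3\sqrt\gamma$. For a suitable $\alpha$, the program $OP_1(\alpha)$ therefore attains the largest possible volume as soon as $\operatorname{diam}\mathcal F<2/(3(n+1))$.

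Such data exist. For each of the $2n$ regressors $z=[\sqrt\gamma e_i;0]$ and $z=[0;\bar ue_j]$, record two transitions with disturbances $\pm\sqrt\gamma e_1$. The required state $x$ can always be reached in one preparatory step with $u=0$ and $d=x$. This gives a single trajectory with $N=8n$. The two functions $\varphi_p$ belonging to $z$ add up to $-2\|(\Theta-\Theta_*)z\|^2$. Hence $\mathcal F^{(\rho)}=\mathcal F=\{\Theta_*\}$ for every $\rho$, and $OP_d$ admits no analogue of Theorem 3.7 with a finite factor.

Finally, return to the origin and append samples with $x=u=d=0$. They leave $\mathcal F$ unchanged, but each adds $\gamma$ to $\sum_p\varphi_p$. The enclosure of [8] then eventually contains both $[2I\ \ I]$ and $[-2I\ \ I]$, which have no common stabilizing gain. Designs based on that enclosure therefore have no finite factor either.

## 5. Conclusions

We extended the sufficient condition of [1] to an SDP of polynomial size with a converse. For full-rank data and strict invariance inequalities with a common multiplier, its worst-case dilation factor about the determinant-maximizing center lies between $n$ and $n+1$ when $n\ge2$. The corresponding factor for the original program is infinite. Higher-order programs remove the dilation at a higher cost. We have not determined whether another method of polynomial size can achieve a smaller factor, and we have not evaluated numerical performance.

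## Appendix

We use three standard facts in finite dimension.

**(F1)** If two quadratic forms satisfy $\max(q_1,q_2)\ge0$ everywhere, then some convex combination of them is positive semidefinite [18].

**(F2)** If finitely many real-valued convex functions satisfy $\max_if_i\ge s$ everywhere, then some convex combination of them is at least $s$ everywhere [19].

**(F3)** An integrable random vector with values in a convex set has its mean in that set, whether or not the set is closed.

**Proof of Lemma 3.2.** By homogeneity, the inclusion is equivalent to
$$\|Mx+te\|_P^2\le\max(\|x\|_P^2,\|e\|^2)\qquad\forall x,e.$$
By (F1), this holds if and only if (3.2) holds for some $\alpha\in[0,1]$. Taking $x=0$ excludes $\alpha=1$. For $\alpha\in(0,1)$, put
$$T=Q^{-1/2}\big[\,MQ^{1/2}/\sqrt\alpha\quad tI/\sqrt{1-\alpha}\,\big].$$
Then (3.2) reads $T^\top T\preceq I$ and (3.3) reads $TT^\top\preceq I$, which are equivalent. ∎

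**Proof of Theorem 3.4.** Setting $w=0$, $\xi_u=0$ and $\xi=0$ in (3.6) gives $Q\preceq\sum_p\epsilon_px_px_p^\top$. Setting $[\xi_x;\xi_u]=\Theta_*^\top w$ and $\xi=\xi_x$ gives
$$\kappa Q\succeq\sum_p\epsilon_p\big(\gamma I-d(p-1)d(p-1)^\top\big).$$
Taking traces, we obtain
$$\kappa\sum_p\epsilon_p\|x_p\|^2\ge\kappa\operatorname{tr}Q\ge(n-1)\gamma\sum_p\epsilon_p .$$
The claim follows because $\sum_p\epsilon_p>0$. ∎

**Proof of Theorem 3.6.** (a) Every element of $\mathcal C_r$ is nonnegative when $\Theta\in\mathcal F$. Thus $L_\alpha\succeq0$ on $\mathcal F$, and Lemma 3.2 applies.

(b) Put $\alpha=\sqrt\kappa$ and $d_p=y_p-\Theta z_p$. In (3.6), substitute $[\xi_x;\xi_u]=\Theta^\top w$ and $\xi=\xi_x+\alpha v$. Since $f$ is positive semidefinite, the resulting polynomial $\hat f$ is a sum of squares of polynomials linear in $\zeta$ and affine in $\Theta$. Expanding gives
$$\hat f=\alpha^2w^\top Qw+2\alpha w^\top\Theta Vv+\alpha^2v^\top Qv-\sum_p\epsilon_p\big(\gamma\|w\|^2-(w^\top d_p)^2\big).$$
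Consequently,
$$\begin{aligned}\zeta^\top L_\alpha\zeta={}&\frac{\hat f}\alpha+(1-\alpha)\,w^\top\Big(Q-\frac{\gamma}{(1-\alpha)^2}I\Big)w\\&+\sum_p\frac{\epsilon_p}\alpha\Big(\|w\|^2\varphi_p+\|w\|^2\|d_p\|^2-(w^\top d_p)^2\Big).\end{aligned}$$
The second term is a sum of squares by (3.5). The last sum lies in $\mathcal C_1$ by Lagrange's identity,
$$\|w\|^2\|y\|^2-(w^\top y)^2=\sum_{i<j}\big(w^\top(e_ie_j^\top-e_je_i^\top)y\big)^2.\tag{A.1}$$

(c) By (2.2), $\Sigma:=\sum_p\epsilon_pz_pz_p^\top\succ0$. Completing the square gives
$$\sum_p\epsilon_p\varphi_p=c-\|\Upsilon\|_F^2,\qquad\Upsilon=(\Theta-\hat\Theta)\Sigma^{1/2},$$
for some $\hat\Theta$ and $c$. We have $c\ge0$ because $\mathcal F\ne\emptyset$. Define the quadratic forms
$$q_0(\zeta,\omega)=\zeta^\top L_\alpha(\hat\Theta)\zeta+2\omega^\top\Sigma^{-1/2}Vv,\qquad q_1(\zeta,\omega)=c\|w\|^2-\|\omega\|^2 .$$
Then $q_0(\zeta,\Upsilon^\top w)=\zeta^\top L_\alpha(\Theta)\zeta$.

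Suppose $(\zeta,\omega)\ne0$ and $q_1\ge0$. Then $\zeta\ne0$. Moreover, $\omega=\Upsilon^\top w$ for a matrix with $\|\Upsilon\|_F^2\le c$: take $\Upsilon=w\omega^\top/\|w\|^2$, or $\Upsilon=0$ if $w=0$. Hence $q_0>0$.

By compactness, $\max(q_0,-q_1)\ge s\|[\zeta;\omega]\|^2$ for some $s>0$. By (F1), $\lambda q_0-(1-\lambda)q_1$ is positive definite for some $\lambda\in[0,1]$. Evaluating at $w=0$, $\omega=0$, $v\ne0$ shows that $\lambda>0$. So $q_0$ is a sum of squares of linear forms plus a nonnegative multiple of $q_1$. Now substitute $\omega=\Upsilon^\top w$. The claim follows because
$$q_1(\zeta,\Upsilon^\top w)=\|w\|^2\sum_p\epsilon_p\varphi_p+\big(\|w\|^2\|\Upsilon\|_F^2-\|\Upsilon^\top w\|^2\big)$$
lies in $\mathcal C_1$, by (A.1) applied to each column of $\Upsilon$. ∎

Theorems 3.7 and 3.11 both rest on the following lemma.

**Lemma A.1.** Let $L(\Theta)$ be symmetric of order $2n$ and affine in $\Theta$. Let $H\succ0$, let $r\ge1$ be an integer, and put
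$$\tau(\Theta)=\frac{\operatorname{tr}(H^{-1}L(\Theta))}{2n+2r}.$$
If $L(\Theta)\succ\tau(\Theta)H$ on $\mathcal F$, then $(\zeta^\top H\zeta)^{r-1}\zeta^\top L(\Theta)\zeta\in\mathcal C_r$.

*Proof.* First, let $\ell(\Theta)$ be an affine function that is positive on $\mathcal F$. The function $\max(\ell,-\varphi_1,\dots,-\varphi_N)$ is continuous and positive everywhere, and it is coercive by (2.2). It is therefore bounded below by some $s>0$. By (F2), there are $\lambda_0,\dots,\lambda_N\ge0$ such that
$$\lambda_0\ell-\sum_p\lambda_p\varphi_p\ge s\quad\text{everywhere}.$$
Evaluation at $\Theta_*$ gives $\lambda_0>0$. A nonnegative quadratic polynomial is a sum of squares of affine functions. It follows that
$$\ell(\Theta)\,(h^\top\zeta)^{2r}\in\mathcal C_r\qquad\forall h\in\mathbb R^{2n}.\tag{A.2}$$

Next, let $g$ be a centered Gaussian vector with covariance $H^{-1}$. For every symmetric $G$,
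$$\begin{aligned}&\mathbb E\big[(g^\top Gg)(g^\top H\zeta)^{2r}\big]\\&\qquad=(2r-1)!!\,(\zeta^\top H\zeta)^{r-1}\Big(\operatorname{tr}(H^{-1}G)\,\zeta^\top H\zeta+2r\,\zeta^\top G\zeta\Big).\end{aligned}\tag{A.3}$$
To verify this, use a linear change of coordinates and homogeneity to reduce to $H=I$ and $\zeta=e_1$. The left side is then $(2r+1)!!\,G_{11}+(2r-1)!!\sum_{i>1}G_{ii}$, which equals the right side.

Apply (A.3) to $G(\Theta)=L(\Theta)-\tau(\Theta)H$. Since $\operatorname{tr}(H^{-1}G)=2r\tau$, we obtain
$$(\zeta^\top H\zeta)^{r-1}\zeta^\top L(\Theta)\zeta=\frac{\mathbb E\big[(g^\top G(\Theta)g)(g^\top H\zeta)^{2r}\big]}{2r\,(2r-1)!!}.$$
For $g\ne0$, the function $g^\top G(\Theta)g$ is affine in $\Theta$ and positive on $\mathcal F$. By (A.2), the integrand lies in $\mathcal C_r$. Its coefficients are integrable, so its mean lies in $\mathcal C_r$ by (F3). ∎

**Proof of Theorem 3.7.** Put $H=L_\alpha(\Theta_c)$, and fix $\Theta\in\mathcal F$. Since $\mathcal F$ is convex, the derivative of $\log\det L_\alpha$ at $\Theta_c$ in the direction $\Theta-\Theta_c$ is nonpositive. This gives
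$$\operatorname{tr}(H^{-1}L_\alpha(\Theta))\le2n.$$
For $r=1$, it follows that $\tau(\Theta)\le n/(n+1)$. Since $L_\alpha$ is affine,
$$L_\alpha(\Theta)-\tau(\Theta)H\succeq L_\alpha(\Theta)-\frac n{n+1}L_\alpha(\Theta_c)=\frac{L_\alpha\big(\Theta_c+(n+1)(\Theta-\Theta_c)\big)}{n+1}\succ0 .$$
Lemma A.1 now gives $\zeta^\top L_\alpha\zeta\in\mathcal C_1$.

The first displayed implication follows because $\mathcal F^{(n+1)}$ contains both $\mathcal F$ and its dilation about $\Theta_c$. The second was shown in the proof of Theorem 3.6(a). ∎

**Proof of Theorem 3.8.** *The data.* Take $\gamma=1$, $A=0$, $B=0$ and $U=[-1,1]$. Every sequence in the unit ball is then a possible state trajectory. Since $\rho<n$, we can choose $\beta\in(0,1/n)$ and $\varepsilon\in(0,1/2)$ so small that
$$\rho\delta'<n\beta,\qquad\text{where }\delta=\beta+\tfrac12n^2\beta^2,\quad\delta'=\frac\delta{1-2\varepsilon}.$$
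Let $s=(1+2\delta)^{-1/2}$, and let $\mathcal T$ be a finite $\varepsilon$-net of the unit sphere of $\mathbb R^n$. Concatenate the following loops:

- $0\to sh'\to-sh\to0$ with zero input, for all $h,h'\in\mathcal T$;
- $0\to\pm e_1\to0$ with inputs $1$ and then $0$, for both signs.

The net spans $\mathbb R^n$, so (2.2) holds. The functions $\varphi_p$ are of four types:
$$\begin{gathered}1-s^2,\qquad s^2\big(2\delta-2h^\top\tilde Ah'-\|\tilde Ah'\|^2\big),\\1-\|\tilde Ax\|^2\ \text{ with }\|x\|\le1,\qquad\pm2e_1^\top\tilde B-\|\tilde B\|^2 .\end{gathered}\tag{A.4}$$
On $\mathcal F$, the last type forces $\tilde B=0$. The second gives $h^\top\tilde Ah'\le\delta$ for all $h,h'\in\mathcal T$. Approximating the leading singular vectors by net points gives $\|\tilde A\|\le\delta+2\varepsilon\|\tilde A\|$, so $\|\tilde A\|\le\delta'$.

*The hypotheses hold.* Choose $\alpha\in(\rho\delta',n\beta)$, put $c=1/(1-\alpha)$, and let $S=[-c,c]^n$. The pair $(c^2I,0)$ is admissible, and
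$$L_\alpha(\Theta)=c^2\begin{bmatrix}\alpha I&\tilde A\\\tilde A^\top&\alpha I\end{bmatrix}.$$
This matrix is positive definite when $\|\tilde A\|<\alpha$. Its determinant is $c^{4n}\det(\alpha^2I-\tilde A\tilde A^\top)$, which is maximized over $\mathcal F$ at $\Theta_c=0$. Hence (3.8) holds.

*The program is infeasible.* Set $\tilde B=0$. Consider the polynomials that are quadratic forms in $\zeta$ and have degree at most two in $\tilde A$. Define a linear functional $\mathcal E$ on them, applied entrywise to matrices, by
$$\mathcal E[\zeta\zeta^\top]=I,\qquad\mathcal E[\tilde A_{ij}\zeta\zeta^\top]=-\beta E_{ij},\qquad\mathcal E[\tilde A_{ij}^2\zeta\zeta^\top]=n\beta^2I,$$
and $\mathcal E[\tilde A_{ij}\tilde A_{kl}\zeta\zeta^\top]=0$ for $(i,j)\ne(k,l)$. Here
$$E_{ij}=\begin{bmatrix}0&e_ie_j^\top\\e_je_i^\top&0\end{bmatrix},\qquad\text{so that}\quad\sum_{i,j}E_{ij}^2=nI .$$
For any vectors $g_0,g_{ij}\in\mathbb R^{2n}$,
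$$\mathcal E\Big[\Big(\zeta^\top\Big(g_0+\sum_{i,j}\tilde A_{ij}g_{ij}\Big)\Big)^2\Big]=\sum_{i,j}\Big\|\frac{E_{ij}g_0}{\sqrt n}-\sqrt n\,\beta g_{ij}\Big\|^2\ge0 .$$
Moreover, $\mathcal E[\|\tilde Ax\|^2\zeta\zeta^\top]=n^2\beta^2\|x\|^2I$, and $\mathcal E[h^\top\tilde Ah'\,\zeta\zeta^\top]$ has norm $\beta$ for unit vectors $h,h'$. Since $2\delta=2\beta+n^2\beta^2$ and $n\beta<1$, every function in (A.4) satisfies $\mathcal E[\varphi_p\zeta\zeta^\top]\succeq0$. Thus $\mathcal E$ is nonnegative on every element of $\mathcal C_1$ restricted to $\tilde B=0$.

Suppose that $(Q,Y)$ is feasible for $OP_1(\alpha')$. The cone $\mathcal C_1$ is invariant under the substitution $v\mapsto tv$. Applying $\mathcal E$ after this substitution, and using $\mathcal E[w^\top\tilde AQv]=-n\beta\operatorname{tr}Q$, gives
$$(1-2n\beta t+\alpha't^2)\operatorname{tr}Q\ge\frac n{1-\alpha'}.$$
Take $t=n\beta/\alpha'$. Admissibility gives $0<\operatorname{tr}Q\le nc^2$, and therefore
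$$(1-\alpha)^2=c^{-2}\le(1-\alpha')\Big(1-\frac{n^2\beta^2}{\alpha'}\Big)\le(1-n\beta)^2 .$$
This contradicts $\alpha<n\beta<1$. ∎

**Proof of Corollary 3.9.** Let $M_*=A+BK$. By Lemma 3.2, (3.2) holds for $(M_*,\sqrt{\gamma'})$ with some $\alpha_0\in[0,1)$. Put
$$\alpha=\frac{\alpha_0+\eta}{1+\eta}\in(0,1),\qquad t=\frac{\sqrt{\gamma'}}{1+\eta},$$
so that $t^2=(1+\eta)\gamma$.

Let $\Theta=(n+1)\Theta'-n\Theta''$ with $\Theta',\Theta''\in\mathcal F$. With $\lambda=1+1/\eta$, define
$$\Theta_1=\Theta_*+\lambda(\Theta-\Theta_*)=\rho\Theta'-\big(\lambda n\Theta''+(\lambda-1)\Theta_*\big).$$
The weights in the bracket sum to $\rho-1$, so $\Theta_1\in\mathcal F^{(\rho)}$ by convexity. Let $M$ and $M_1$ be the closed-loop matrices of $\Theta$ and $\Theta_1$. Invariance for $\Theta_1$ gives $\|M_1x\|_P\le\|x\|_P$. Also,
$$Mx+te=\frac1{1+\eta}\big(M_*x+\sqrt{\gamma'}e\big)+\frac\eta{1+\eta}M_1x .$$
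Convexity of $\|\cdot\|_P^2$ yields (3.2), and hence (3.3), for $(M,t,\alpha)$. The same $\alpha$ works for all $\Theta\in\mathcal F^{(n+1)}$.

Choose the integer $l\ge1$ with
$$\frac{1-\alpha}{1+\eta}<(1+\eta)^{-l}\le1-\alpha,$$
and put $\alpha_l=1-(1+\eta)^{-l}$. Then $\alpha_l\ge\alpha$ and $\gamma/(1-\alpha_l)<t^2/(1-\alpha)$. Thus $L_{\alpha_l}\succ0$ on $\mathcal F^{(n+1)}$, and Theorem 3.7 applies.

Finally, (3.3) and (3.1) give $1-\alpha\ge t^2\|a_i\|^2$ for all $i$. So $(1+\eta)^{-l}>\gamma\max_i\|a_i\|^2$, which is the stated bound on $l$. ∎

**Proof of Corollary 3.10.** Put $t_0=(1+\mu)\sqrt\gamma$ and $M_*=A+BK$. By Lemma 3.2, (3.2) holds for $(M_*,t_0)$ with some $\alpha_0\in[0,1)$. Choose $c$ with
$$(n+1)\nu\operatorname{diam}\mathcal F<c<\mu\sqrt\gamma,$$
and set $\lambda=c/t_0\in(0,1)$ and $t=t_0-c>\sqrt\gamma$.

Every $\Theta\in\mathcal F^{(n+1)}$ has the form $\Theta'+n(\Theta'-\Theta'')$ with $\Theta',\Theta''\in\mathcal F$. Hence $\|\Theta-\Theta_*\|\le(n+1)\operatorname{diam}\mathcal F$, and its closed-loop matrix satisfies $\|(M-M_*)x\|\le c\|x\|_P$. For $e'=((M-M_*)x+te)/t_0$, we have
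$$Mx+te=M_*x+t_0e',\qquad\|e'\|^2\le\lambda\|x\|_P^2+(1-\lambda)\|e\|^2 .$$
Therefore (3.2) holds for $(M,t)$ with $\alpha=\alpha_0+(1-\alpha_0)\lambda\in(0,1)$. Since $t^2>\gamma$, we get $L_\alpha\succ0$ on $\mathcal F^{(n+1)}$, and Theorem 3.7 applies. ∎

**Proof of Theorem 3.11.** If (ii) holds, evaluation on $\mathcal F$ gives $L_\alpha\succeq sI$, which proves (i).

If (i) holds, compactness gives $\lambda>0$ with $L_\alpha\succeq\lambda I$ on $\mathcal F$. Take $L=L_\alpha-\frac\lambda2I$, $H=I$ and $r\ge2\operatorname{tr}(Q)/\lambda$. Since $\operatorname{tr}L<2\operatorname{tr}Q$,
$$\tau(\Theta)<\frac{\operatorname{tr}Q}r\le\frac\lambda2 .$$
Thus $L\succeq\frac\lambda2I\succ\tau I$ on $\mathcal F$, and Lemma A.1 gives (ii) with $s=\lambda/2$. ∎
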